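# Optimally Confident Thompson Sampling: A Dirichlet Process Prior for Finite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Thompson sampling with a Dirichlet process prior on the arm means has order-optimal worst-case regret, satisfies the finite-time problem-dependent bound of UCB, and attains the Lai–Robbins constant. The algorithm samples from the exact posterior, with no clipping, variance inflation or forced exploration. No prior with i.i.d. means has the first two properties, even if it is tuned to the horizon and the number of arms. A discretised version of the Dirichlet prior keeps the worst-case and asymptotic guarantees and can be implemented in polynomial time.

## 1 Introduction

Thompson sampling (Thompson, 1933) plays each arm with the posterior probability that it is optimal. Once the likelihood is fixed, its only design choice is the prior. For optimistic algorithms the corresponding choice is the confidence level, which is now well understood. This paper gives an explicit prior that does the work of a well-chosen confidence level.

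There are $K\ge2$ arms with unknown means $\mu\in[0,1]^K$, and the horizon is $n\ge K$. In round $t$ the learner plays an arm $I_t$ and observes $\mu_{I_t}$ plus noise. The noise is $1$-subgaussian, i.i.d. for each arm and independent across arms. For the analysis, order the arms so that $\mu_1\ge\dots\ge\mu_K$ and let $\Delta_i=\mu_1-\mu_i$. The regret is
$$R_\mu(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t}\,.$$
Three benchmarks are standard:
$$R_\mu(n)\in O\Big(\sum_{i=2}^K\frac{\log n}{\Delta_i}\Big),\qquad \sup_\mu R_\mu(n)\in O\big(\sqrt{nK}\big),\qquad \limsup_{n\to\infty}\frac{R_\mu(n)}{\log n}\le\sum_{i:\Delta_i>0}\frac2{\Delta_i}\,.\tag{1}$$
The first is the guarantee of UCB (Auer et al., 2002). The second is the minimax rate, attained by MOSS (Audibert and Bubeck, 2009). The third matches the lower bound of Lai and Robbins (1985) for Gaussian noise.

Lattimore (2015) showed that MOSS fails the first benchmark. His Optimally Confident UCB (OCUCB) meets the first two by adapting its confidence level to the number of competitive arms. Ménard and Garivier (2017) met the last two with kl-UCB$^{++}$, and Lattimore (2018) met all three with Ada-UCB.

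Thompson sampling with the usual independent priors is asymptotically optimal (Kaufmann et al., 2012; Korda et al., 2013). For bounded rewards its regret *averaged over the prior* is $O(\sqrt{nK})$ for every prior (Bubeck and Liu, 2013). With independent Gaussian priors, however, its worst-case regret is $\Omega(\sqrt{nK\log K})$ (Agrawal and Goyal, 2017). The logarithm has been removed by clipping the samples (Jin et al., 2021) and by replacing most samples with empirical means (Jin et al., 2023). Both methods depart from posterior sampling.

Our contribution is to show that the unmodified algorithm satisfies all of (1) when the means are modelled as draws from a Dirichlet process with concentration about $\sqrt{n/K}$. This is the classical nonparametric prior for the normal means problem (Ferguson, 1973; Escobar, 1994). We know of no earlier explicit prior on the means for which even the second benchmark has been proved. We also show that no i.i.d. prior meets the first two benchmarks together (Section 2.1), and give a polynomial-time version that meets the last two (Appendix C).

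## 2 Notation, Algorithm and Theorems

Let $\hat\mu_{i,s}$ be the average of the first $s$ rewards of arm $i$, with $\hat\mu_{i,0}=0$. Let $T_i(t)$ be the number of plays of arm $i$ before round $t$, and $\hat\mu_i(t)=\hat\mu_{i,T_i(t)}$. The Gaussian likelihood of arm $i$ in round $t$ is
$$\ell_i(x)=\exp\big(-T_i(t)(x-\hat\mu_i(t))^2/2\big)\,.$$
We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $\log_+(x)=\max\{1,\log x\}$. Appendix E lists the notation.

The prior $\Pi_\alpha$ is the law of $K$ draws from a Dirichlet process with base measure $\alpha\,dx$ on $[0,1]$. It is exchangeable and is generated by the following urn (Blackwell and MacQueen, 1973). Given $\theta_1,\dots,\theta_i$, the value $\theta_{i+1}$ is uniform on $[0,1]$ with probability $\alpha/(\alpha+i)$. Otherwise it copies a uniformly chosen earlier coordinate.

> **Algorithm 1: Thompson sampling with a Dirichlet process prior**
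>
> **Input:** $K$, $\alpha\ge1$
>
> **For** $t=1,\dots,n$: sample $\theta$ from the posterior, which is proportional to $\prod_i\ell_i(\theta_i)\,\Pi_\alpha(d\theta)$, and choose $I_t$ uniformly from $\arg\max_i\theta_i$.

**Theorem 1.** *If the optimal arm is unique, then for every $\alpha\ge1$ Algorithm 1 satisfies*
$$R_\mu(n)\lesssim\sum_{i=2}^K\frac{\log n}{\Delta_i}\,.$$

**Theorem 2.** *For every $\alpha\ge1$, Algorithm 1 satisfies $\sup_\mu R_\mu(n)\lesssim\alpha K+n/\alpha$. In particular, if $\alpha=\lceil\sqrt{n/K}\,\rceil$, then*
$$\sup_\mu R_\mu(n)\lesssim\sqrt{nK}\,.$$

**Theorem 3.** *If $\alpha=\lceil\sqrt{n/K}\,\rceil$, then for every $\mu$,*
$$\limsup_{n\to\infty}\frac{R_\mu(n)}{\log n}\le\sum_{i:\Delta_i>0}\frac2{\Delta_i}\,.$$

These are frequentist guarantees. The true means need not form clusters and the noise need not be Gaussian.

To see why the prior helps, suppose $k$ arms have gap about $\Delta$ and similar data. The posterior tends to give them a common value, and this divides the odds that any one of them breaks away by about $k$. An arm is therefore abandoned at an error probability of roughly $k/(n\Delta^2)$ instead of $1/(n\Delta^2)$. This is the confidence level used by OCUCB.

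The same attraction can hold the optimal arm inside a cluster of bad arms. The main difficulty in Theorem 1 is to show that this does not cost $K/\Delta_2$, as it does for MOSS.

### 2.1 The Necessity of Dependence

One might hope to find a better one-dimensional prior and keep the arms i.i.d. The next result, proved in Appendix D, rules this out.

**Theorem 4.** *There are universal constants $c,K_0>0$ with the following property. Let $K\ge K_0$ be even, $n=K^4$, and the noise standard Gaussian. For every distribution $\nu$ on $[0,1]$, Thompson sampling with prior $\nu^{\otimes K}$ and uniform tie-breaking satisfies*
$$\sup_\mu R_\mu(n)\ge c\sqrt{nK\log K}\qquad\text{or}\qquad R_{(1,0,\dots,0)}(n)\ge\frac{cK^{3/2}}{\sqrt{\log K}}\,.$$

The first alternative violates the minimax rate. The second violates the bound in Theorem 1, which is $O(K\log K)$ on that instance. Informally, an i.i.d. prior must make higher means much less likely at every level, because it does not know where most of the arms lie. The Dirichlet process learns this location from the data.

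## 3 Proof of Theorem 1

We first record the conditional laws of the posterior, then give two concentration lemmas and remove some unlikely events. Part 3 treats the rounds in which every sampled mean is below $\mu_1$, and Part 4 sums over rounds. The idea of comparing a bad round with a play of the optimal arm is due to Agrawal and Goyal (2017).

### Part 0: Setup

Generate the rewards of all arms in advance. Let $\mathbb P_t$ and $\mathbb E_t$ condition on this table and on the actions before round $t$. The sample $\theta$ in round $t$ has the posterior law under $\mathbb P_t$. Write $\theta^*=\max_i\theta_i$ and $m_i=\max_{k\ne i}\theta_k$, and let $\theta_{-i}$ be the vector without its $i$th coordinate.

By exchangeability any arm can be treated as the last one drawn from the urn. Therefore
$$\mathbb P_t\{\theta_i\in dx\mid\theta_{-i}\}=\frac{\ell_i(x)\,G_i(dx)}{Z_i},\qquad G_i=\alpha\,dx+\sum_{k\ne i}\delta_{\theta_k},\qquad Z_i=\int_{[0,1]}\ell_i\,dG_i\,.\tag{2}$$

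A *cluster* is a maximal set of arms with the same sampled value. Give each cluster a uniformly chosen *leader*, so that $I_t$ is the leader of the highest cluster. If $r\ge1$ other arms have value $v$, then
$$\mathbb P_t\{\theta_i=v,\ i\text{ is a leader}\mid\theta_{-i}\}=\frac r{r+1}\cdot\frac{\ell_i(v)}{Z_i}\,.\tag{3}$$
The first factor lies in $[1/2,1]$ whatever the size of the cluster. In particular,
$$\mathbb P_t\{I_t=i\mid\theta_{-i}\}\ge\frac1{Z_i}\Big(\frac{\ell_i(m_i)}2+\alpha\int_{m_i}^1\ell_i(x)\,dx\Big)\,.\tag{4}$$

If arm 1 is not alone in its cluster, choose one of the other members uniformly and call it the *partner*. The cluster size then cancels exactly:
$$\mathbb P_t\{j\text{ is the partner}\mid\theta_{-1}\}=\frac{\ell_1(\theta_j)}{Z_1},\qquad \mathbb P_t\{j\text{ is the partner}\mid\theta_{-j}\}=\frac{\ell_j(\theta_1)}{Z_j}\,.\tag{5}$$

Finally, arm 1 is played at most once for each value of $T_1(t)$. So for any non-negative functions $W_0,W_1,\dots$ of the reward table,
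$$\mathbb E\sum_{t=1}^nW_{T_1(t)}\,\mathbb P_t\{I_t=1\}\le\sum_{s=0}^{n-1}\mathbb EW_s\,.\tag{6}$$

### Part 1: Concentration

For $b\ge0$ define
$$\xi_s=\sqrt s\,(\mu_1-\hat\mu_{1,s}),\qquad M_s(b)=\exp\big((\xi_s-b\sqrt s)_+^2/2\big)\,.$$
Note that $M_s(b)$ is non-increasing in $b$ and that $M_0(b)=1$.

**Lemma 5.** *The following hold.*

*(a) If $s=T_1(t)$ and $x\le x'\le\mu_1-2b$, then $\ell_1(x)\le e^{-sb(x'-x)}M_s(b)\,\ell_1(x')$.*

*(b) If $b,s>0$, then $\mathbb EM_s(b)\le1+1/(b\sqrt s)$.*

*(c) If $z\ge0$, then $\mathbb E\big[M_s(b)\mathbf 1\{\xi_s-b\sqrt s\le z\}\big]\le3+2z$.*

The next lemma limits the presence in an interval of arms whose data favour another interval.

**Lemma 6.** *Fix a round $t$. Let $U,J\subseteq[0,1]$ be disjoint closed intervals of length $\rho>0$. Suppose $\min_J\ell_k\ge e^{\lambda_k}\max_U\ell_k$ for every arm $k$ in a set $A$. Let*
$$N=\sum_{k=1}^K\mathbf 1\{\theta_k\in U\},\qquad\Phi=\sum_{k\in A}\lambda_k\mathbf 1\{\theta_k\in U\}\,.$$
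*Then $\mathbb E_t[e^\Phi2^{-N}]\le2^{\alpha\rho}\max\{1,K/(\alpha\rho)\}$.*

The proofs are in Appendices A and B.

### Part 2: Failure Events

Let $L=108\log n$ and $\rho_s=\sqrt{L/(s+1)}$. Define the events
$$\mathcal E=\Big\{|\hat\mu_{i,s}-\mu_i|\le\sqrt{6\log(n)/s}\ \text{ for all }i\text{ and }1\le s\le n\Big\},$$
$$\mathcal C_t=\big\{|\theta_i-\mu_i|\le\rho_{T_i(t)}\ \text{ for all }i\big\}\,.$$

**Lemma 7.** *$\mathbb P\{\mathcal E^c\}\le2/n$, and on $\mathcal E$ we have $\mathbb P_t\{\mathcal C_t^c\}\le1/n$.*

*Proof.* The first claim is a union bound. For the second, fix $i$ and let $s=T_i(t)$. Since $\rho_0\ge1$ we may assume $s\ge1$.

On $\mathcal E$, if $|x-\mu_i|\le n^{-1/2}$, then $\ell_i(x)\ge e^{-1}n^{-6}$. Hence $Z_i\ge\alpha e^{-1}n^{-13/2}$. If $|x-\mu_i|>\rho_s$, then
$$\sqrt s\,|x-\hat\mu_{i,s}|\ge\sqrt{54\log n}-\sqrt{6\log n}=\sqrt{24\log n}\,,$$
so $\ell_i(x)\le n^{-12}$. The mass of $G_i$ is at most $\alpha n$. By (2), $\mathbb P_t\{|\theta_i-\mu_i|>\rho_s\}\le en^{-9/2}\le n^{-2}$. Now sum over $i$. ∎

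Call an arm $i\ne1$ *unresolved* in round $t$ if $\rho_{T_i(t)}\ge\Delta_i/2$. It is played at most $4L/\Delta_i^2$ times while unresolved, so
$$\sum_{t=1}^n\Delta_{I_t}\mathbf 1\{I_t\text{ is unresolved}\}\le\sum_{i=2}^K\frac{4L}{\Delta_i}\,.\tag{7}$$
Let $D=\mu_1-\theta^*$ be the *shortfall* in round $t$. If $\mathcal C_t$ holds and a resolved suboptimal arm is played, then $D\ge\Delta_{I_t}/2$. We must therefore bound the shortfall on
$$\mathcal B_t=\mathcal C_t\cap\{I_t\ne1\}\cap\{D\ge\Delta_2/2\}\,.$$

### Part 3: Bounding the Shortfall

Define the set of *near* arms by
$$\mathcal N_s=\big\{k\ne1:\ \Delta_k\le3\rho_s\ \text{ or }\ \hat\mu_{k,r}>\mu_1-3\rho_s\text{ for some }r\ge\rho_s^{-2}\big\}\,.$$
This set is independent of the rewards of arm 1. Let $F_t$ be the set of unresolved arms outside $\mathcal N_{T_1(t)}$.

The idea is as follows. If arms of $F_t$ hold arm 1 down and could easily move to the top, then they are played often and (7) pays for the round. If their data pull them strongly downwards, then Lemma 6 limits their number.

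**Lemma 8.** *Let $s=T_1(t)$. On $\mathcal E$,*
$$\mathbb E_t[D\mathbf 1_{\mathcal B_t}]\lesssim\frac1n+\rho_s\,\mathbb P_t\{I_t\in F_t\}+W_s\,\mathbb P_t\{I_t=1\}\,,$$
*where*
$$W_s=\mathbf 1\Big\{\rho_s\ge\frac{\Delta_2}2,\ \xi_s\le\sqrt L\Big\}\ \rho_s\Big(M_s(\Delta_2/8)+|\mathcal N_s|\Big(1+\frac{M_s(0)}{\sqrt L}\Big)\Big)\,.$$

*Proof.* Write $\rho=\rho_s$ and $U=[\mu_1-\rho,\mu_1]\cap[0,1]$, and let $N$ count the arms with $\theta_k\in U$. On $\mathcal B_t$ we have $\theta_1\in U$, $\theta^*=m_1$ and $\Delta_2/2\le D\le\rho$. So we may assume that the indicator in $W_s$ equals one.

On $\mathcal B_t$, every arm $k\ne1$ with $\theta_k\in U$ belongs to $\mathcal N_s\cup F_t$. Indeed, if $k\notin\mathcal N_s$, then $\theta_k-\mu_k\ge\Delta_k-\rho\ge\Delta_k/2$, so $k$ is unresolved.

Let $f_k=T_k(t)(\mu_1-\hat\mu_k(t))_+$. Differentiating $\log\ell_k$ gives
$$\ell_k(x)\le e^{f_k(x'-x)}\ell_k(x')\qquad\text{for }x\le x'\le\mu_1\,.\tag{8}$$
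Call $k\in F_t$ *light* if $f_k\rho\le8$ and *heavy* otherwise. Put
$$\Phi=\sum_{k\text{ heavy}}\frac{f_k\rho}2\,\mathbf 1\{\theta_k\in U\}\,.$$
We cover $\mathcal B_t$ by four cases.

**Case 1: $\Phi>N+\alpha\rho+L$.** A heavy arm exists, so $\mu_1>3\rho$ and $J=[\mu_1-3\rho,\mu_1-2\rho]$ lies in $[0,1]$. Every heavy arm has $\hat\mu_k(t)\le\mu_1-3\rho$. Otherwise $k\notin\mathcal N_s$ would force $T_k(t)<\rho^{-2}$, and then $f_k\rho<3$. Consequently
$$\log\frac{\min_J\ell_k}{\max_U\ell_k}=T_k(t)\,\rho\,\big(\mu_1-\tfrac32\rho-\hat\mu_k(t)\big)\ge\frac{f_k\rho}2\,.$$
Since $\alpha\rho\ge n^{-1/2}$, Lemma 6 and Markov's inequality bound the probability of this case by $n^{3/2}e^{-L}\le1/n$.

**Case 2: at least $(N+\alpha\rho)/2$ light arms have values in $U$.** The indicator of this case on $\mathcal B_t$ is at most
$$2\sum_{j\text{ light}}\frac{\mathbf 1\{\theta_j\in U,\ m_j\in U\}}{N+\alpha\rho}\,.$$
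When $\theta_j\in U$ we have $N+\alpha\rho\ge1+G_j(U)$. So for $m_j\in U$,
$$\mathbb E_t\Big[\frac{\mathbf 1\{\theta_j\in U\}}{N+\alpha\rho}\,\Big|\,\theta_{-j}\Big]\overset{(a)}\le\frac{e^8\ell_j(m_j)+\alpha\int_{m_j}^1\ell_j(x)\,dx}{Z_j}\overset{(b)}\le2e^8\,\mathbb P_t\{I_t=j\mid\theta_{-j}\}\,.$$
In (a) we split (2) at $m_j$ and use (8) on the lower part, and (b) follows from (4). This case has probability at most $4e^8\,\mathbb P_t\{I_t\in F_t\}$.

**Case 3: the partner is an arm $j\in F_t$ with $f_j(\theta^*-\theta_1)\le8$.** Here $\theta^*=m_j\le\mu_1$. By (5), (8) and (4), the probability of this case with partner $j$, given $\theta_{-j}$, is at most
$$\frac{\ell_j(\theta_1)}{Z_j}\le\frac{e^8\ell_j(m_j)}{Z_j}\le2e^8\,\mathbb P_t\{I_t=j\mid\theta_{-j}\}\,.$$
Since $D\le\min\{1,\rho\}$, Cases 1–3 give the first two terms of the lemma.

**Case 4: none of the above.** Each heavy arm in $U$ contributes at least 4 to $\Phi$, so
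$$N\le1+|\mathcal N_s|+\frac{N+\alpha\rho}2+\frac\Phi4\,.$$
Together with $\Phi\le N+\alpha\rho+L$, this gives
$$\Phi\le4(1+|\mathcal N_s|+\alpha\rho)+2L\,.\tag{9}$$
Condition on $\theta_{-1}$, which determines $\Phi$ and $D=\mu_1-m_1$. We need only consider values for which (9) holds and $\Delta_2/2\le D\le\rho$.

Abbreviate $M=M_s(D/4)$ and $p=\mathbb P_t\{I_t=1\mid\theta_{-1}\}$. By (4),
$$pZ_1\ge\frac{1+\alpha D}2\min_{[m_1,\,m_1+D/2]}\ell_1\,.$$
Lemma 5(a) with $b=D/4$ therefore gives
$$\frac{\ell_1(m_1-v)}{Z_1}\le\frac{2Mp}{1+\alpha D}\,e^{-sDv/4}\qquad\text{for }v\ge0\,.\tag{10}$$

In this case arm 1 has no partner, a near partner, or a heavy partner $j$ with $f_j(m_1-\theta_j)>8$. By (2), (5) and (10), the conditional probability $q$ of the case satisfies
$$q\le\frac{2Mp}{1+\alpha D}\Big(\alpha\rho+|\mathcal N_s|+\sum_{j\text{ heavy}:\ \theta_j\in U}\frac{f_jv_j}8\,e^{-sDv_j/4}\Big),\qquad v_j=m_1-\theta_j\,.$$
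The coefficients $f_j$ in the sum add up to $2\Phi/\rho$. For $0\le v\le\min\{1,\rho\}$ we also have
$$Dv\,e^{-sDv/4}\le\min\Big\{D\rho,\ \frac3{s+1}\Big\}=\min\Big\{D\rho,\ \frac{3\rho^2}L\Big\}\,.$$
Use the second bound for the term $2L$ in (9) and the first bound for the other terms. This yields
$$Dq\le\frac{2Mp}{1+\alpha D}\Big(2\alpha\rho D+2|\mathcal N_s|D+D+\tfrac32\rho\Big)\lesssim\big(\rho M+|\mathcal N_s|\,DM\big)\,p\,.$$

It remains to remove the dependence on $D$. Clearly $M\le M_s(\Delta_2/8)$. Let $w=D\sqrt s/4$. If $\xi_s\le w$, then $DM=D\le\rho$. Otherwise $s\ge1$ and $(\xi_s-w)^2\le\xi_s^2-w^2$, so
$$DM\le De^{-w^2/2}M_s(0)\le\frac{4M_s(0)}{\sqrt s}\lesssim\frac{\rho M_s(0)}{\sqrt L}\,.$$
Hence $Dq\lesssim W_s\,p$. Averaging over $\theta_{-1}$ completes the proof. ∎

### Part 4: Regret Decomposition

By Lemma 7 and (7),
$$R_\mu(n)\le3+\sum_{i=2}^K\frac{4L}{\Delta_i}+2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^n\mathbb E_t[D\mathbf 1_{\mathcal B_t}]\Big]\,.$$
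Apply Lemma 8. Every $k\in F_t$ is unresolved and has $\Delta_k>3\rho_{T_1(t)}$, so the middle term of that lemma is also controlled by (7). Using (6) for its last term,
$$R_\mu(n)\lesssim\sum_{i=2}^K\frac L{\Delta_i}+\sum_{s=0}^{n-1}\mathbb EW_s\,.\tag{11}$$

We bound the two terms of $W_s$ separately. Lemma 5(b), Lemma 5(c) and $\min\{x,y\}\le\sqrt{xy}$ give
$$\mathbb E\big[M_s(\Delta_2/8)\mathbf 1\{\xi_s\le\sqrt L\}\big]\lesssim1+\Big(\frac L{(s+1)\Delta_2^2}\Big)^{1/4}.$$
Up to a constant, the first term therefore contributes at most
$$\sum_{1\le r\le4L/\Delta_2^2}\sqrt{\frac Lr}\,\Big(1+\Big(\frac L{r\Delta_2^2}\Big)^{1/4}\Big)\lesssim\frac L{\Delta_2}\,.$$

By independence and Lemma 5(c), the second term of $W_s$ has expectation $\lesssim\rho_s\mathbb E|\mathcal N_s|$. For $a>0$, Ville's inequality for the supermartingale $\exp(ar(\hat\mu_{k,r}-\mu_k)-ra^2/2)$ gives
$$\mathbb P\{\exists r\ge r_0:\hat\mu_{k,r}\ge\mu_k+a\}\le e^{-r_0a^2/2}\,.\tag{12}$$
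Take $a=\Delta_k/2$ when $\Delta_k\ge6\rho_s$. It follows that $\mathbb P\{k\in\mathcal N_s\}\le\min\{1,36\rho_s^2/\Delta_k^2\}$, and so
$$\sum_s\rho_s\mathbb E|\mathcal N_s|\le\sum_{k=2}^K\int_0^\infty\sqrt{\frac Lr}\,\min\Big\{1,\frac{36L}{r\Delta_k^2}\Big\}\,dr=\sum_{k=2}^K\frac{24L}{\Delta_k}\,.$$
Substituting both bounds into (11) proves the theorem. ∎

## 4 Proof of Theorem 2

The next lemma replaces the union bound over arms that would otherwise cost a factor $\log K$. It is a posterior analogue of the gradient inequality satisfied by the nonparametric maximum likelihood estimator of a mixture (Lindsay, 1983).

**Lemma 9.** *For every round $t$ and closed interval $J\subseteq[0,1]$ of length at least $1/\alpha$,*
$$\sum_{i=1}^K\mathbb E_t\Big[\frac1{Z_i}\Big]\min_J\ell_i\le2\,.$$

*Proof.* Let $A_i$ be the event that $i$ leads the highest cluster with value in $J$. These events are disjoint. Condition on $\theta_{-i}$. If another arm has its value in $J$, then (3) shows that $A_i$ has probability at least $\min_J\ell_i/(2Z_i)$. Otherwise its probability is $\alpha\int_J\ell_i(x)\,dx/Z_i\ge\min_J\ell_i/Z_i$. Take expectations and sum. ∎

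Let $Q(d)$ be the expected number of rounds with $\theta^*<\mu_1-d$.

**Lemma 10.** *If $1/\alpha\le d\le1$, then*
$$Q(d)\lesssim\frac1{d^2}\Big(K\sqrt{\log(e\alpha d)}+\frac n{\alpha^2}\Big)\,.$$

*Proof.* We may assume $y=\mu_1-d\ge0$. Fix a round, let $s=T_1(t)$ and $h=\max_{[0,y]}\ell_1$, and condition on $\theta_{-1}$ with $m_1<y$. A Gaussian integral gives $\int_0^y\ell_1(x)\,dx\le4h/\sqrt{s+1}$, so by (2),
$$\mathbb P_t\{\theta_1<y\mid\theta_{-1}\}\le\frac h{Z_1}\Big(K+\frac{4\alpha}{\sqrt{s+1}}\Big)\,.$$
Restrict the integral in (4) to $[y+d/4,\,y+d/2]$ and apply Lemma 5(a) with $b=d/4$. Then
$$\mathbb P_t\{I_t=1\mid\theta_{-1}\}\ge\frac h{Z_1}\cdot\frac{\alpha d}4\cdot\frac{e^{sd^2/16}}{M_s(d/4)}\,.$$
Since $\alpha d\ge1$, it follows that
$$\mathbb P_t\{\theta^*<y\}\le16\Big(K+\frac1{d\sqrt{s+1}}\Big)e^{-sd^2/16}M_s(d/4)\ \mathbb P_t\{I_t=1\}\,.\tag{13}$$

We now use Lemma 9.3 of Lattimore and Szepesvári (2020). It implies that for $\delta\in(0,1]$ and $a\in(0,1]$,
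$$\mathbb P\Big\{\exists s\ge1:\ \xi_s\ge a\sqrt s+2\sqrt{\log_+(1/(s\delta))}\Big\}\le\frac{15\delta}{a^2}\,.$$
With $a=d/4$ and $\delta=\alpha^{-2}$, this event contributes at most $240n/(\alpha d)^2$ to $Q(d)$. By (13), (6) and Lemma 5(c), its complement contributes at most a constant times
$$K+\frac1d+\sum_{s\ge1}\Big(K+\frac1{d\sqrt s}\Big)e^{-sd^2/16}\sqrt{\log_+(\alpha^2/s)}\,.$$
We have $\log_+(\alpha^2/s)\le2\log(e\alpha d)\log_+(1/(sd^2))$. Comparing the sum with an integral bounds it by
$$\frac{K\sqrt{2\log(e\alpha d)}}{d^2}\int_0^\infty(1+x^{-1/2})\,e^{-x/16}\sqrt{\log_+(1/x)}\,dx\,,$$
and this integral is finite. ∎

To prove the theorem, fix $d\ge1/\alpha$ and let $A(d)$ be the expected number of rounds with $\Delta_{I_t}\ge4d$. We may assume $4d\le\mu_1$, since otherwise $A(d)=0$. Set
$$u=\frac{2\log(e\alpha d)}{d^2},\qquad y=\mu_1-d,\qquad J=[\mu_1-3d,\ \mu_1-2d],$$
$$S_t=\{i:T_i(t)\ge u,\ \hat\mu_i(t)\le\mu_1-3d\}\,.$$
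The expected number of rounds with $\Delta_{I_t}\ge4d$ and $I_t\notin S_t$ is at most $K(u+1+\sum_{s\ge1}e^{-sd^2/2})\lesssim Ku$.

For $i\in S_t$ and $x\ge y$,
$$\ell_i(x)\le e^{-2ud(x-y)}\,\ell_i(y),\qquad \ell_i(y)\le e^{-3ud^2/2}\min_J\ell_i\,.$$
Arm $i$ can be played only by taking a new value or by leading the cluster at $m_i$. Therefore
$$\mathbb P_t\{I_t\in S_t,\ \theta^*\ge y\}\overset{(a)}\le\sum_{i\in S_t}\mathbb E_t\Big[\frac1{Z_i}\Big]\Big(1+\frac\alpha{2ud}\Big)\ell_i(y)\overset{(b)}\le4\alpha d\,e^{-3ud^2/2}\le\frac1{(\alpha d)^2}\,.$$
Here (a) uses (2) and (3), and (b) uses Lemma 9 and $1+\alpha/(2ud)\le2\alpha d$.

The remaining rounds are counted by $Q(d)$, so
$$A(d)\lesssim\frac{K\log(e\alpha d)+n/\alpha^2}{d^2}\,.\tag{14}$$
Finally,
$$R_\mu(n)=4\int_0^\infty A(x)\,dx\le\frac{4n}\alpha+4\int_{1/\alpha}^\infty A(x)\,dx\lesssim\frac n\alpha+\alpha K\,.\qquad∎$$

**Remark 11.** Suppose $\Delta_2>0$ and $\alpha=\lceil\sqrt{n/K}\,\rceil$. The function $A$ is constant on $(0,\Delta_2/4]$. So (14), or Theorem 2 when $\Delta_2<4/\alpha$, gives
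$$R_\mu(n)\lesssim\frac K{\Delta_2}\log_+\Big(\frac{n\Delta_2^2}K\Big)\,.$$
When the gaps are equal, this matches the upper and lower bounds of Lattimore (2015).

## 5 Proof of Theorem 3

Fix an arm with $\Delta_i>0$ and a number $d\in(0,\Delta_i/4)$. Let
$$u=\frac{2\log n}{\Delta_i(\Delta_i-4d)}\,.$$
Suppose $s=T_i(t)\ge u$ and $|\hat\mu_{i,s}-\mu_i|\le d$. Integrating over $[\mu_i,\mu_i+d]$ gives $Z_i\ge\alpha d\,e^{-2sd^2}$. By (2),
$$\mathbb P_t\{\theta_i\ge\mu_1-d\}\le\frac{\alpha+K}{\alpha d}\exp\Big(2sd^2-\frac{s(\Delta_i-2d)^2}2\Big)\le\frac{2K}{dn}\,.$$
The expected number of $s\ge1$ with $|\hat\mu_{i,s}-\mu_i|>d$ is at most $4/d^2$. Hence
$$\mathbb ET_i(n+1)\le u+1+\frac4{d^2}+\frac{2K}d+Q(d)\,.$$
For fixed $K$ and $d$, Lemma 10 gives $Q(d)\in O(\sqrt{\log n})$. Divide by $\log n$, let $n\to\infty$, and then let $d\to0$. Multiplying by $\Delta_i$ and summing over arms proves the theorem. ∎

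## 6 Conclusions

The worst-case logarithm of Thompson sampling disappears under a standard hierarchical prior, without losing the problem-dependent or asymptotic guarantees. The main tool is Lemma 9, which controls all arms at once through the posterior. Several questions remain.

**The refined problem-dependent bound.** Theorem 1 has $\log n$ where OCUCB has $\log_+(n/H_i)$, with $H_i=\sum_j\min\{\Delta_i^{-2},\Delta_j^{-2}\}$. Remark 11 recovers this refinement for equal gaps, but we do not prove it in general. We have also not extended Theorem 1 to multiple optimal arms.

**Anytime algorithms.** Theorem 1 holds at every horizon for any fixed $\alpha$. The minimax guarantee uses the horizon to set $\alpha$. We do not know whether a single prior on the means can satisfy (1) at all horizons.

**Computation and constants.** We prove no mixing-time bound for the Dirichlet process posterior, and Theorem 1 is not claimed for the discretised prior. The finite-time constants have not been optimised, and we have not evaluated the algorithm empirically.

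## A Proof of Lemma 5

Let $X=\xi_s-b\sqrt s$. For (a), put $v=x'-x$. Then
$$\log\frac{\ell_1(x)}{\ell_1(x')}=sv(x'-\hat\mu_{1,s})-\frac{sv^2}2\le-sbv+v\sqrt s\,X-\frac{sv^2}2\le-sbv+\frac{X_+^2}2\,.$$

Parts (b) and (c) use the method of mixtures. Subgaussianity gives $\mathbb Ee^{\lambda X-\lambda^2/2}\le e^{-\lambda b\sqrt s}$ for $\lambda\ge0$. Also,
$$\int_X^{X+h}e^{\lambda X-\lambda^2/2}\,d\lambda=e^{X^2/2}\int_0^he^{-w^2/2}\,dw\,.$$
The last integral exceeds $1$ for $h=\infty$ and exceeds $1/2$ for $h=1$. Therefore
$$M_s(b)\le1+\int_0^\infty e^{\lambda X-\lambda^2/2}\,d\lambda,\qquad M_s(b)\mathbf 1\{X\le z\}\le1+2\int_0^{z+1}e^{\lambda X-\lambda^2/2}\,d\lambda\,.$$
Taking expectations gives both claims. ∎

## B Proof of Lemma 6

Let $\beta=\alpha\rho$ and $x^{(q)}=x(x+1)\cdots(x+q-1)$. Condition on the set $P=\{k\in A:\theta_k\in U\cup J\}$ and on the values of all arms outside $P$. Let $p=|P|$, and let $N_0$ count the arms outside $P$ with values in $U$.

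For $V\subseteq P$, let $w(V)$ be the conditional probability that the arms of $V$ lie in $U$ and those of $P\setminus V$ lie in $J$. Put $q=|V|$. By exchangeability we may draw the arms of $V$ last. Given that the arms of $P\setminus V$ lie in $J$, the urn has weight $(\beta+N_0)^{(q)}$ for putting all of $V$ in $U$. Its weight for putting all of $V$ in $J$ is at least $(\beta+p-q)^{(q)}$. Including the likelihoods,
$$w(V)\,e^{\sum_{k\in V}\lambda_k}\le\frac{(\beta+N_0)^{(q)}}{(\beta+p-q)^{(q)}}\,w(\emptyset)\le\frac{(\beta+N_0)^{(q)}}{(\beta+p-q)^{(q)}}\,.$$
For $1\le q\le p$,
$$\binom pq\frac{q!}{(\beta+p-q)^{(q)}}=\frac p{\beta+p-q}\prod_{r=p-q+1}^{p-1}\frac r{\beta+r}\le\frac K\beta\,.$$
Summing over $V$, the conditional expectation of $e^\Phi2^{-N}$ is at most
$$\max\{1,K/\beta\}\ 2^{-N_0}\sum_{q\ge0}\frac{(\beta+N_0)^{(q)}}{q!}\,2^{-q}=\max\{1,K/\beta\}\ 2^\beta\,,$$
where the equality is the negative binomial series. ∎

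## C Computation Time

Equation (2) defines the usual Gibbs sampler for the Dirichlet process (Escobar, 1994), which costs $O(K)$ per coordinate update.

A polynomial-time guarantee is available after discretising. Let $\alpha$ be an integer and replace the base measure $\alpha\,dx$ by the counting measure $B$ on $\{0,1/\alpha,\dots,1\}$. Equivalently, draw $w$ uniformly from the probability simplex on this grid, and draw the means independently from $w$.

Theorems 2 and 3 hold for this prior. To check this, restrict to $d\ge4/\alpha$ in Sections 4 and 5 and use the following facts.

- For every grid point $v$, occupied or not, the probability in (3) is exactly $\ell_i(v)/Z_i$.
- Every closed interval $J\subseteq[0,1]$ with $|J|\ge1/\alpha$ has $B(J)\ge\max\{1,\alpha|J|/2\}$.
- Since $\ell_i$ is unimodal, $\int_J\ell_i\,dB\le\max_J\ell_i+\alpha\int_J\ell_i(x)\,dx$.

Lemma 9 and the upper bounds on conditional probabilities are then unchanged. The lower bounds obtained by integrating over an interval lose at most a factor of 2.

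The posterior density of $w$ is proportional to
$$\prod_{i=1}^K\Big(\sum_xw_x\,\ell_i(x)\Big)\,.$$
This density is log-concave. It is the density of the universal portfolio with $\alpha+1$ assets and $K$ periods. It can be sampled to total variation error $\delta$ in time polynomial in $\alpha$, $K$ and $1/\delta$ (Kalai and Vempala, 2002; Lovász and Vempala, 2007). Given $w$, the coordinates $\theta_i$ are independent with probabilities proportional to $w_x\ell_i(x)$. Taking $\delta=n^{-2}$ in every round changes the regret by at most 1.

## D Lower Bound

We prove Theorem 4. Throughout, $K$ is sufficiently large. Set
$$\tau=\frac nK,\qquad\kappa=\frac{\log K}{40000}\ge1,\qquad d=\sqrt{\frac\kappa\tau}\,.$$
Let $a\in[0,1]$ maximise the upper semicontinuous function $x\mapsto e^{x/d}\nu([x,1])$. Then
$$\nu([x,1])\le e^{(a-x)/d}\,\nu([a,1])\ \text{ for all }x\in\mathbb R,\qquad\nu([a,a+d])\ge\tfrac12\nu([a,1])\,.\tag{15}$$

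**Case 1: $a\le2d$.** Here $\nu([x,1])\le e^{2-x/d}$. Take $\mu=(1,0,\dots,0)$ and $n_0=\lfloor\gamma/d\rfloor$, where $\gamma$ is a small universal constant.

By Kolmogorov's inequality, with probability at least $1/2$ the first $n_0$ partial sums of the rewards of arms 1 and 2 are all at most $2n_0$ in absolute value. On this event, $|\log(\ell_i(x)/\ell_i(0))|\le3\gamma x/d$ for $i=1,2$ during the first $n_0$ rounds. Moreover,
$$\int(e^{3\gamma x/d}-1)\,\nu(dx)\le\frac{3e^2\gamma}{1-3\gamma}\,.$$
For small enough $\gamma$, both posteriors are therefore within $1/16$ of $\nu$ in total variation. In any round where this holds, arm 1 is played with probability at most $5/8$. Hence $R_\mu(n)\ge n_0/8$, which is the second alternative.

**Case 2: $a>2d$.** Suppose for a contradiction that $\sup_\mu R_\mu(n)\le nd/200$. Take $\mu_1=a-d$ and $\mu_i=a-2d$ for $i>1$. Let $u=\lceil1/(100d^2)\rceil$.

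*Most arms are explored.* If the mean of an arm $i>1$ is raised to $a$, then playing it fewer than $u$ times in the first $n/2$ rounds costs at least $nd/4$. In that instance this event has probability at most $1/50$. The event depends on the rewards of arm $i$ only through the first $u-1$ of them. By Pinsker's inequality, its probability under $\mu$ is at most $1/50+1/10<1/8$.

Call $i>1$ *typical* in round $t$ if $u\le T_i(t)\le\tau$ and $T_i(t)|\hat\mu_i(t)-\mu_i|\le10\sqrt\tau$. Markov's inequality, Kolmogorov's inequality and the lower-tail version of (12) give the following bounds.

- With probability at least $3/4$, at most $K/2$ suboptimal arms have fewer than $u$ plays after $n/2$ rounds.
- With probability at least $19/20$, suboptimal arms are played at most $n/10$ times in total. Then at most $K/10$ of them exceed $\tau$ plays.
- With probability at least $9/10$, at most $K/10$ arms have $\max_{s\le\tau}s|\hat\mu_{i,s}-\mu_i|>10\sqrt\tau$.
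- With probability at least $19/20$, we have $\hat\mu_{1,s}\le a-d/2$ for all $s\ge2n/5$.

So for each $t>n/2$, with probability at least $1/2$ there are at least $K/5$ typical arms, $T_1(t)\ge2n/5$ and $\hat\mu_1(t)\le a-d/2$. Fix such a history.

*Some typical arm is sampled above $a$.* Let $i$ be typical, and write $s=T_i(t)$ and $z=\sqrt s\,|\hat\mu_i(t)-\mu_i|$. Then $z\le100\sqrt\kappa$ and $1/10\le d\sqrt s\le\sqrt\kappa$. By (15),
$$\int_{[a,1]}\ell_i\,d\nu\ge\tfrac12\,\nu([a,1])\,e^{-(z+3\sqrt\kappa)^2/2}\,,$$
$$\int\ell_i\,d\nu\le\int_0^\infty\nu\big([\hat\mu_i(t)-r/\sqrt s,\,1]\big)\,re^{-r^2/2}\,dr\lesssim\nu([a,1])\,e^{10z}\,.$$
Hence $\mathbb P_t\{\theta_i\ge a\}\gtrsim e^{-7000\kappa}\ge K^{-1/2}$. The samples are independent, so with probability at least $1/2$ some typical arm has $\theta_i\ge a$.

*That arm beats arm 1 at least half the time.* For $x\ge a$ and $K\ge60$,
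$$T_1(t)(x-\hat\mu_1(t))\ge\frac{2K\tau}5\Big(x-a+\frac d2\Big)\ge\tau(x-a+12d)\ge T_i(t)(x-\hat\mu_i(t))\,.$$
Thus $\ell_1/\ell_i$ is non-increasing on $[a,1]$. The two arms have the same prior, so the law of $\theta_i$ given $\theta_i\ge a$ stochastically dominates the law of $\theta_1$. Conditioning on the first typical arm with $\theta_i\ge a$, arm 1 is played with probability at most $1/2$.

In every round of the second half, a suboptimal arm is therefore played with probability at least $1/8$. This gives $R_\mu(n)\ge nd/16$, a contradiction. So $\sup_\mu R_\mu(n)>nd/200$, which is the first alternative. ∎

## E Table of Notation

| Symbol | Meaning |
|---|---|
| $K$, $n$, $\alpha$ | number of arms, horizon, concentration of the prior |
| $\mu_i$, $\Delta_i$ | mean and gap of arm $i$ |
| $T_i(t)$, $\hat\mu_i(t)$, $\ell_i$ | play count, empirical mean and likelihood before round $t$ |
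| $\theta$, $\theta^*$, $m_i$ | posterior sample, its maximum, and its maximum without arm $i$ |
| $G_i$, $Z_i$ | conditional prior measure and normaliser, see (2) |
| $\xi_s$, $M_s(b)$ | deviation of arm 1 and its likelihood ratio bound, see Part 1 |
| $L$, $\rho_s$ | $108\log n$ and $\sqrt{L/(s+1)}$ |
| $D$ | shortfall $\mu_1-\theta^*$ |
| $\mathcal E$, $\mathcal C_t$, $\mathcal B_t$ | events defined in Part 2 |
| $\mathcal N_s$, $F_t$ | near arms, and unresolved arms that are not near |
| $Q(d)$ | expected number of rounds with $\theta^*<\mu_1-d$ |
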